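# Sums of second- and fourth-chaos variables: a sharp lower bound for normal approximation and stability of the components

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be a unit-variance sum of a double and a quadruple Wiener integral. Douissi, Es-Sebaiy, Alshahrani and Viens bounded its total variation distance to the normal law by $4R_F$, where $R_F$ is an explicit combination of contraction norms. We determine how far this bound can be from the truth. The distance is always at least $\exp(-C/R_F^2)$, and we construct variables with $R_F\to0$ for which it is at most $\exp(-c/R_F^2)$. As an application, if a unit-variance sum of chaoses of orders at most $d$ is $\varepsilon$-close to normal in Kolmogorov distance, then each component is within $C_d/\sqrt{\log(1/\varepsilon)}$ of a normal law in Wasserstein distance. This order is optimal for every $d\ge4$.

**Key words:** Wiener chaos; Berry–Esseen bounds; contractions; lower bounds; Gaussian quadratic forms; real zero polynomials

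## 1 Introduction

A centered quadratic statistic of second-chaos data has the form $F=I_2(f)+I_4(g)$. To study the quadratic variation of an AR(1) process with second-chaos noise, Douissi, Es-Sebaiy, Alshahrani and Viens [4, Theorem 8] proved that every such $F$ with unit variance satisfies
$$d_{TV}(F,N)\le 4R_F. \tag{1}$$
Here $N$ is standard normal and $R_F$, recalled in (3), is a sum of contraction norms of $f$ and $g$. For their statistic this gives the speed $n^{-1/2}$, and they suggest that the distance is estimated optimally in that example.

We ask how much (1) can lose on the class for which it is stated. Our answer is that, for all small $t>0$,
$$e^{-C/t^2}\ \le\ \inf\big\{d_{TV}(F,N):\ F=I_2(f)+I_4(g),\ \mathbf EF^2=1,\ R_F\ge t\big\}\ \le\ e^{-c/t^2}. \tag{2}$$
The constants $c,C>0$ are absolute, and we do not try to match them. Thus, when (1) gives the speed $n^{-1/2}$, the true distance can be exponentially small in $n$, but no smaller. This is a statement about the general inequality (1); our examples are not AR(1) quadratic variations.

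### 1.1 Optimality of contraction bounds: historical and recent context

Within one chaos the loss is at most quadratic. Following work of Biermé, Bonami, Nourdin and Peccati [2] on smooth distances, Nourdin and Peccati [9] identified the total variation speed as the larger of the absolute third cumulant and the fourth cumulant. The latter dominates the squared contraction norms.

Sums of chaoses are harder, because the components can compensate for each other. Basse-O'Connor, Kramer-Bang and Svendsen [1] proved a fourth moment theorem for two chaoses of opposite parity, which excludes the orders 2 and 4. Mansanarez [7] obtained Edgeworth expansions on any finite sum of chaoses. Their remainders are powers of the Malliavin–Stein discrepancy, so they do not reach the scale in (2).

The closest converse to (1) that we know is qualitative. By a result of Herry, Malicet and Poly, quoted in [7, Remark 1.2], asymptotic normality of a sum of chaoses of bounded order forces that of every component. Corollary 8 gives the sharp rate in this statement. The same order $(\log(1/\varepsilon))^{-1/2}$ appears in Sapogov's stability estimate [11] for Cramér's theorem, where the summands are independent.

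### 1.2 A nearly normal product of second-chaos variables, and related literature

The first inequality in (2) is the easier one. It follows the route from moments to tails used by Latała [6], and the moment estimate we need is a version of his lower bound. Our main contribution is the example that attains it.

We start from a familiar fact about self-normalization: if $x$ is conditionally centered normal with variance $r/n$, then $\sqrt n\,x/\sqrt r$ is standard normal. Replacing $r^{-1/2}$ by its tangent line at $1$ gives a polynomial, at the cost of an error polynomial in $1/n$. We make that error exponentially small by reweighting the joint law of $(x,r)$. The difficulty is that the new law must still be, to exponential accuracy, that of two Gaussian quadratic forms. We prove this by combining the classical Hermite–Biehler argument with the Helton–Vinnikov theorem [5].

Section 2 lists the tools. Section 3 constructs the reweighted law, and Section 4 realizes it by quadratic forms. Section 5 proves (2), and Section 6 gives two applications.

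## 2 Preliminaries

We use the notation of [8]. Let $W$ be a Wiener process, $\mathcal H=L^2([0,1])$, and let $I_q$ be the multiple integral of order $q$, applied to symmetric kernels. We write $\|\cdot\|$ for the norm of a kernel, $\|\cdot\|_p$ for that of $L^p(\Omega)$, and $\kappa_j$ for the $j$th cumulant. The total variation, Kolmogorov and Wasserstein distances are $d_{TV}$, $d_{Kol}$ and $d_W$. The positive constants $c,C$ may change from line to line, and depend at most on the maximal chaos order $d$.

• **Contraction norms.** For $F=I_2(f)+I_4(g)$, the quantity in (1) is
$$\begin{aligned}R_F={}&\sqrt2\,\|f\otimes_1f\|+2\sqrt{6!}\,\|g\otimes_1g\|+18\sqrt{4!}\,\|g\otimes_2g\|+36\sqrt2\,\|g\otimes_3g\|\\&+9\sqrt2\,\langle f\otimes f,g\otimes_2g\rangle^{1/2}+3\sqrt{4!}\,\big(\|f\otimes_1f\|\,\|g\otimes_3g\|\big)^{1/2}.\end{aligned}\tag{3}$$
For $F=\sum_{q=1}^dI_q(f_q)$ we also use the operator norms considered in [3]:
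$$\lambda(F)=\max_{1\le j<q\le d}\ \sup\{\|f_q\otimes_ja\|:\ a\in\mathcal H^{\otimes j},\ \|a\|=1\}.$$
One has $\|f_q\otimes_jf_q\|\le\lambda(F)\|f_q\|$, and $\lambda(F)\le1$ if $\mathbf EF^2=1$. Since $\langle f\otimes f,g\otimes_2g\rangle=\|g\otimes_2f\|^2$, every unit-variance $F=I_2(f)+I_4(g)$ satisfies
$$\sqrt2\,\|f\otimes_1f\|\le R_F\le C\lambda(F).\tag{4}$$

• **A single chaos.** If $q\ge2$ and $I_q(f)$ has variance $\sigma^2>0$, then by [8, Chapter 5],
$$d_W(I_q(f),\sigma N)\le\frac C\sigma\max_{1\le j<q}\|f\otimes_jf\|,\qquad \kappa_4(I_q(f))\le C\max_{1\le j<q}\|f\otimes_jf\|^2.\tag{5}$$
For $q=2$ we regard $f$ as an operator, with Schatten norm $\|f\|_{S_4}=\|f\otimes_1f\|^{1/2}$. Then $\kappa_4(I_2(f))=48\|f\|_{S_4}^4$. By [9], a unit-variance sequence $G_n$ in a fixed chaos which converges in law to $N$ satisfies $d_{TV}(G_n,N)\asymp\max(|\kappa_3(G_n)|,\kappa_4(G_n))$.

• **Hypercontractivity.** Nelson's inequality gives $\|I_q(f)\|_{p'}\le\big(\frac{p'-1}{p-1}\big)^{q/2}\|I_q(f)\|_p$ for $1<p\le p'$.

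• **The theorem of Nourdin and Poly** [10, Theorem 3.1]. If a sequence in a fixed finite sum of chaoses converges in law to a nonconstant limit, then it converges in total variation.

• **The theorem of Helton and Vinnikov** [5, Theorem 2.2]. Let $P$ be a real polynomial in two variables with $P(0,0)=1$. Suppose that, for every $(u,y)\in\mathbb R^2$, the polynomial $s\mapsto P(su,sy)$ has only real zeros. Then $P(u,y)=\det(I-uB_1+yB_2)$ for some real symmetric matrices $B_1,B_2$.

## 3 The model

### 3.1 Definition

Throughout Sections 3 and 4, $n$ is a sufficiently large integer. Consider the probability density
$$p_n(x,r)=\frac n{2\pi r^2}\exp\Big(-\frac n{2r}\big[(r-1)^2+x^2\big]\Big),\qquad x\in\mathbb R,\ r>0,$$
extended by zero to $r\le0$. Under $p_n$, the variable $r$ is inverse Gaussian and $x$ is conditionally $\mathcal N(0,r/n)$. Let $\gamma_n$ be the density of $\mathcal N(0,1/n)$, and set
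$$\Phi_n(x,r,w)=\sqrt n\,x\,k,\qquad k=k(r,w)=\frac{3-r}2-\frac{3w^2}8.$$
The auxiliary variable $w$ will have density $\gamma_n$. Its purpose is to make the leading term of the reweighting a rational function.

Let $\mathbb C_+^2=\{\zeta\in\mathbb C^2:\operatorname{Re}\zeta_1\ge0,\ \operatorname{Re}\zeta_2\ge0\}$. Let $\mathcal A$ consist of the functions
$$a(\zeta)=\int_{[0,\infty)^2}e^{-\xi\cdot\zeta}\,\nu_a(d\xi),\qquad\zeta\in\mathbb C_+^2,$$
where $\nu_a$ is a finite real signed measure invariant under exchange of the coordinates. With $\|a\|_{\mathcal A}$ equal to the total variation of $\nu_a$, this is a unital real Banach algebra, and $|a|\le\|a\|_{\mathcal A}$.

For a function $a$ on $\mathbb C_+^2$, put
$$\tilde a(x,r)=a\Big(\frac{1-ix}r,\frac{1+ix}r\Big).$$
This is real when $a\in\mathcal A$. Fix $\alpha=2/\sqrt3$, $A=\alpha-1>0$ and $\beta=\sqrt3-1$, and define four elements of $\mathcal A$:
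$$\rho=\frac{\alpha^2}{(A+\zeta_1)(A+\zeta_2)},\qquad\theta=e^{1-(\zeta_1+\zeta_2)/2}-1,\qquad\eta=1-\theta(1+\beta\rho),\qquad\tau=\rho\eta.$$

### 3.2 Correction of the law

**Proposition 1.** *There are $\phi_0\in\mathbb R$ and $a\in\mathcal A$, depending on $n$, with $\phi_0\to1$ and $\|a\|_{\mathcal A}\to0$, such that $\psi=\phi_0/\rho+a$ has the following property. The image under $\Phi_n$ of the signed measure*
$$\tilde\psi(x,r)\,p_n(x,r)\,\gamma_n(w)\,dx\,dr\,dw\tag{6}$$
*differs from $\mathcal N(0,1)$ by at most $Ce^{-cn}$ in total variation norm. Moreover, outside any fixed neighborhood of $(0,1,0)$, the total variation of (6) is exponentially small in $n$.*

**Proof.** We look for $\psi=\phi(\tau)/\rho$, where $\phi$ is a real polynomial of degree proportional to $n$.

*Step 1: coordinates.* Put
$$t=xk,\qquad z=(1+3t^2/4)^{-1/2}\in(0,1],\qquad\delta=r-1,\qquad v=(\delta,w)=zs.$$
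For $0<\epsilon\le1/2$, the pairs $(t,s)\in\mathbb R\times\mathbb R^2$ with $|s|\le\epsilon$ parametrize a neighborhood $D$ of $(0,1,0)$. On $D$ we have $r,k\ge1/2$ and $dx\,dr\,dw=z^2k^{-1}\,dt\,ds$.

Expanding $rk^2=(1+\delta)(1-\delta/2-3w^2/8)^2$ gives
$$\frac1{rk^2}=1+\frac34|v|^2+k_3(v),$$
where $k_3$ is analytic near $0$ and $k_3(v)=O(|v|^3)$. Since $t^2=\alpha^2(1-z^2)/z^2$, it follows that
$$\frac{\delta^2+x^2}r+w^2=t^2+|s|^2+S,\qquad S=-\frac{\delta^3}r+\alpha^2(1-z^2)\frac{k_3(zs)}{z^2}.$$
Next,
$$H:=\frac{z^2}{\tilde\rho}=\frac{z^2}{\alpha^2}\Big(A+\frac1r\Big)^2+\frac{1-z^2}{r^2k^2}=1-\delta(1+\beta z^2)+O(|s|^2).$$
As $\tilde\theta=e^{1-1/r}-1=\delta+O(\delta^2)$ and $\tilde\rho=z^2/H$, we also have
$$\tilde\eta=1-\delta(1+\beta z^2)+O(|s|^2).$$
Set $U=H/(r^2k)$ and $V=\tilde\eta/H$, so that $\tilde\tau=z^2V$. Then
$$U=1+O(|s|),\qquad V=1+O(|s|^2),\qquad S=O(|s|^3).\tag{7}$$
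The function $\eta$ was chosen to remove the linear term of $V$. This is what will allow $\phi$ to have degree proportional to $n$.

Let $\Lambda=\max(2,\|\tau\|_{\mathcal A}^{1/2})$. There is an absolute $\epsilon_0\in(0,1/2]$ such that, for $|s|\le\epsilon_0$, the formulas above define $U,V,S$ as holomorphic functions of $z$ on $|z|\le2\Lambda$, and (7) holds uniformly there. Indeed, the singularity of $k_3(zs)/z^2$ at $z=0$ is removable, and $r=k=H=1$ at $s=0$. All three functions are invariant under $(s,z)\mapsto(-s,-z)$.

Take $\epsilon\le\epsilon_0$. Under the restriction of (6) to $D$, the variable $t$ has density $\gamma_n(t)\,\mathcal M\phi(z)$, where
$$\mathcal M\phi(z)=\frac n{2\pi}\int_{|s|\le\epsilon}U\,\phi(z^2V)\,e^{-nS/2}\,e^{-n|s|^2/2}\,ds.$$
By the invariance just noted, $\mathcal M\phi$ is even in $z$.

*Step 2: solving $\mathcal M\phi\approx1$.* Let $\mathcal B$ be the Banach algebra of real power series with norm $\|\sum c_jz^j\|_{\mathcal B}=\sum|c_j|\Lambda^j$. We identify $\phi$ with $\phi(z^2)\in\mathcal B$. By Cauchy's estimates, (7) also holds in the norm of $\mathcal B$. Hence, with $C_0$ independent of $\epsilon$, $j$ and $n$,
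$$\|UV^je^{-nS/2}-1\|_{\mathcal B}\le\exp\big(C_0(|s|+j|s|^2+n|s|^3)\big)-1.$$
If $G$ is a standard Gaussian vector in $\mathbb R^2$, integration gives
$$\frac{\|\mathcal Mz^{2j}-z^{2j}\|_{\mathcal B}}{\Lambda^{2j}}\le e^{-n\epsilon^2/2}+\mathbf E\Big[\Big(e^{C_0(|G|/\sqrt n+j|G|^2/n+|G|^3/\sqrt n)}-1\Big)\mathbf 1_{|G|\le\epsilon\sqrt n}\Big].\tag{8}$$

Let $J=\lfloor\epsilon n\rfloor$. For $j\le J$, the exponent inside the expectation is at most $C_0\epsilon(1+2|G|^2)$ on the indicated event. Fix $\epsilon$ so small that $\mathbf Ee^{C_0\epsilon(1+2|G|^2)}\le5/4$. For large $n$, the right side of (8) is then at most $1/2$ for all $j\le J$. For $j=0$ it tends to zero, by dominated convergence.

Since the norm is a weighted $\ell^1$ norm, we get $\|\mathcal M\phi-\phi\|_{\mathcal B}\le\frac12\|\phi\|_{\mathcal B}$ on the space of even polynomials of degree at most $2J$ in $z$. Let $\Pi$ be truncation at degree $2J$, which has norm one. Then $\Pi\mathcal M$ is invertible on that space, with inverse of norm at most $2$. Define $\phi=(\Pi\mathcal M)^{-1}1$. We obtain
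$$\|\phi-1\|_{\mathcal B}\le2\|\mathcal M1-1\|_{\mathcal B}\to0.$$
The series $\mathcal M\phi-1$ has norm at most $4$ and contains only powers greater than $2J$. Therefore
$$|\mathcal M\phi(z)-1|\le4\Lambda^{-2J}\le Ce^{-cn},\qquad0<z\le1.\tag{9}$$

*Step 3: conclusion.* Write $\phi(\tau)=\sum_{j\le J}\phi_j\tau^j$. Then $\psi=\phi_0/\rho+a$ with $a=\eta\sum_{j\ge1}\phi_j\tau^{j-1}$. Thus $\phi_0\to1$ and $\|a\|_{\mathcal A}\le\|\eta\|_{\mathcal A}\|\phi-1\|_{\mathcal B}\to0$.

In particular $|\tilde\psi|\le C(1+(1+x^2)/r^2)$, which is integrable against $p_1\gamma_1$. Also
$$p_n\gamma_n=n^{3/2}p_1\gamma_1\,e^{-(n-1)\mathcal I},\qquad \mathcal I=\frac{(r-1)^2+x^2}{2r}+\frac{w^2}2,$$
and $\mathcal I$ is bounded away from zero outside any neighborhood of $(0,1,0)$. This proves the last assertion. Applying it to $D$, and using (9) and $\Phi_n=\sqrt n\,t$, proves the first. ∎

### 3.3 Fourier transform

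For $(u,y)\in\mathbb C^2$ we write
$$h=\sqrt{1+y-u^2},\qquad\zeta=(h-iu,\ h+iu),\tag{10}$$
using the principal root when $\operatorname{Re}h^2>0$. Suppose $u,y$ are purely imaginary, and let $\ell=\operatorname{Re}h$. Then $\ell^2\ge\operatorname{Re}h^2=1+|u|^2$ and $|y|\le|h|^2\le2\ell^2$. Consequently
$$|u|\le\ell,\qquad|y|\le2\ell^2,\qquad|\zeta_j|\le3\ell,\qquad\operatorname{Re}\zeta_j\ge\ell-|u|\ge\frac1{2\ell}.\tag{11}$$

**Proposition 2.** *With $\psi$ as in Proposition 1, there is $b\in\mathcal A$ with $\|b\|_{\mathcal A}\le1/2$ such that, for $(u,y)\in(i\mathbb R)^2$,*
$$\iint e^{n(ux-yr/2)}\,\tilde\psi\,p_n\,dx\,dr=\frac{e^{n(1-h)}}{\rho(\zeta)(1+b(\zeta))}.\tag{12}$$

**Proof.** Write $\mathcal Ta=e^{n(h-1)}\iint e^{n(ux-yr/2)}\tilde a\,p_n\,dx\,dr$. For $\xi\in[0,\infty)^2$, let $e_\xi(\zeta)=e^{-\xi\cdot\zeta}$ and
$$m=\big(n^2+2n(\xi_1+\xi_2)+(\xi_1-\xi_2)^2\big)^{1/2}\ge n+|\xi_1-\xi_2|.$$
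We first compute the Gaussian integral in $x$. We then use $\int_0^\infty r^{-3/2}e^{-(\mu r+\mu'/r)/2}dr=\sqrt{2\pi/\mu'}\,e^{-\sqrt{\mu\mu'}}$, valid for $\operatorname{Re}\mu>0$ and $\mu'>0$. This gives
$$\mathcal Te_\xi=e^{nh+i(\xi_1-\xi_2)u}\sqrt{\frac n{2\pi}}\int_0^\infty r^{-3/2}e^{-\frac{nh^2r}2-\frac{m^2}{2nr}}dr=\frac nm\,e^{i(\xi_1-\xi_2)u-(m-n)h}.\tag{13}$$
The right side equals $\frac nme_{\xi'}(\zeta)$, where $\xi_1'+\xi_2'=m-n$ and $\xi_1'-\xi_2'=\xi_1-\xi_2$. Here $\xi'\in[0,\infty)^2$ and $n/m\le1$, and the map $\xi\mapsto\xi'$ commutes with exchange of the coordinates. Hence $\mathcal T$ is a contraction of $\mathcal A$.

Differentiating (13) at $\xi=0$ gives
$$\mathcal T\zeta_j=\zeta_j+\frac1n,\qquad\mathcal T(\zeta_1\zeta_2)=\zeta_1\zeta_2+\frac{4h}n+\frac4{n^2}.$$
It follows that
$$\rho\,\mathcal T\psi=\phi_0\Big[1+\frac\rho{\alpha^2}\Big(\frac{2A+4h}n+\frac4{n^2}\Big)\Big]+\rho\,\mathcal Ta.$$
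Now $2h\rho=(\zeta_1+\zeta_2)\rho=\frac{\alpha^2}{A+\zeta_1}+\frac{\alpha^2}{A+\zeta_2}-2A\rho$ belongs to $\mathcal A$. So $\rho\,\mathcal T\psi\to1$ in $\mathcal A$, and we may take $b=(\rho\,\mathcal T\psi)^{-1}-1$. ∎

## 4 Realization by Gaussian quadratic forms

We now approximate (12) by the joint characteristic function of two quadratic forms. The following lemma supplies a large family of such functions.

**Lemma 3.** *Let $Q$ be a real symmetric polynomial in $(\zeta_1,\zeta_2)$ which has no zero in $\mathbb C_+^2$ and is divisible by a nonconstant polynomial in $\zeta_1$ alone. With the notation (10), put*
$$P(u,y)=Q(\zeta)+Q(-\zeta).$$
*Then $P$ is a real polynomial, even in $u$, and $P(0,0)\ne0$. Moreover, there are real quadratic forms $\mathbf x,\mathbf r$ in finitely many independent standard normal variables such that*
$$\mathbf Ee^{n(u\mathbf x-y\mathbf r/2)}=\frac{P(0,0)}{P(u,y)},\qquad(u,y)\in(i\mathbb R)^2.$$

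**Proof.** By symmetry, $Q$ is a real polynomial in $\zeta_1+\zeta_2=2h$ and $\zeta_1\zeta_2=1+y$. The function $P$ is twice its even part in $h$, so it is a real polynomial in $u^2$ and $y$.

Fix $\mu\in\mathbb R$ and put $\sigma=\sqrt{1+\mu^2}$. The complex line $y=2\mu u$ is covered by the parametrization
$$u=\mu+\frac{i\sigma}2\Big(\omega-\frac1\omega\Big),\qquad\zeta=\Big(-i\mu+\sigma\omega,\ i\mu+\frac\sigma\omega\Big),\qquad\omega\in\mathbb C\setminus\{0\}.$$
Let $\Theta(\omega)=Q(\zeta)$. Since $Q$ is real, on this line we have
$$P=\Theta(\omega)+\overline{\Theta(-\bar\omega)}.$$

The Laurent polynomial $\Theta$ has no zero $\omega\neq0$ with $\operatorname{Re}\omega\ge0$. It is therefore a nonzero monomial times $\prod_l(\omega-\omega_l)$, with all $\operatorname{Re}\omega_l<0$. The divisibility assumption makes this product nonempty. Comparing factors shows that $|\Theta(\omega)|>|\Theta(-\bar\omega)|$ when $\operatorname{Re}\omega>0$, and that the reverse strict inequality holds when $\operatorname{Re}\omega<0$. Hence $P=0$ forces $\omega\in i\mathbb R$, and then $u$ is real.

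The origin corresponds to $\omega=(1+i\mu)/\sigma$, so $P(0,0)\ne0$. Letting $\mu\to\infty$ and using Hurwitz's theorem shows that the zeros on the line $u=0$ are real too.

The Helton–Vinnikov theorem now gives $P/P(0,0)=\det(I-uB_1+yB_2)$. With independent standard Gaussian vectors $G_1,G_2$, take
$$\mathbf x=\frac1{2n}\sum_{j=1}^2G_j^{\mathsf T}B_1G_j,\qquad\mathbf r=\frac1n\sum_{j=1}^2G_j^{\mathsf T}B_2G_j.$$
Each $G_j$ contributes the same factor $\det(I-uB_1+yB_2)^{-1/2}$ to the expectation. ∎

**Proposition 4.** *There are quadratic forms $\mathbf x,\mathbf r$ in finitely many independent standard normal variables such that, with $\mathbf w\sim\mathcal N(0,1/n)$ independent of those variables:*

*(i) $d_{TV}(\Phi_n(\mathbf x,\mathbf r,\mathbf w),N)\le Ce^{-cn}$;*

*(ii) $(\mathbf x,\mathbf r)$ and $(-\mathbf x,\mathbf r)$ have the same law;*

*(iii) on a fixed polydisc about $0$ there is a holomorphic function $E_n$, with $E_n(0)=0$ and $|E_n|\le C$, such that $\mathbf Ee^{n(u\mathbf x-y\mathbf r/2)}=e^{n(1-h)+E_n(u,y)}$ for purely imaginary $(u,y)$ in that polydisc.*

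**Proof.** *Step 1: polynomials.* Let $K=n/4$, and let $b_K$ be obtained by restricting $\nu_b$ to $[0,K]^2$. Define the entire function
$$Q(\zeta)=\alpha^2\prod_{j=1}^2\frac{e^{K\zeta_j}-e^{-KA}}{A+\zeta_j}\cdot e^{K(\zeta_1+\zeta_2)}\big(1+b_K(\zeta)\big).$$
For $L$ a positive multiple of $4$, put $m_j=1+\zeta_j/L$ and
$$Q_L(\zeta)=\alpha^2\prod_{j=1}^2\frac{m_j^{LK}-(1-A/L)^{LK}}{A+\zeta_j}\cdot(m_1m_2)^{LK}\Big(1+\int_{[0,K]^2}m_1^{-\lfloor L\xi_1\rfloor}m_2^{-\lfloor L\xi_2\rfloor}\,\nu_b(d\xi)\Big).$$
Each quotient is a nonconstant polynomial in one variable, and $Q_L$ is a real symmetric polynomial. It has no zero in $\mathbb C_+^2$, because $|m_j|\ge1$ there and $\|b\|_{\mathcal A}\le1/2$. Lemma 3 provides a polynomial $P_L$ and quadratic forms $(\mathbf x_L,\mathbf r_L)$.

As $L\to\infty$ with $n$ fixed, $Q_L\to Q$ locally uniformly on $\mathbb C^2$. Hence $P_L$ converges locally uniformly to $P(u,y)=Q(\zeta)+Q(-\zeta)$.

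*Step 2: the limit function.* We have $\frac{e^{K\zeta_j}-e^{-KA}}{A+\zeta_j}=\int_0^Ke^{(K-\xi)\zeta_j-A\xi}d\xi$. Together with the support of the measure defining $b_K$, this gives $|Q(-\zeta)|\le\frac32\alpha^2A^{-2}$ for $\zeta\in\mathbb C_+^2$. Also $|\rho(\zeta)|\ge c/(1+|\zeta|^2)$ there. Thus, whenever $\zeta\in\mathbb C_+^2$,
$$P=e^{nh}\rho(\zeta)\big(1+b_K(\zeta)\big)\Big[1+O(e^{-KA})+O\big((1+|\zeta|^2)e^{-n\operatorname{Re}h}\big)\Big].\tag{14}$$
By (11), the bracket is $1+O(e^{-cn})$ uniformly on $(i\mathbb R)^2$, so $P$ has no zero there. By Lévy's continuity theorem, $(\mathbf x_L,\mathbf r_L)$ converges in law to a pair $(\mathbf x_\infty,\mathbf r_\infty)$ with transform $P(0,0)/P$.

*Step 3: comparison with (12).* Let $(u,y)\in(i\mathbb R)^2$.

- If $\ell\le2$, then (11) gives $|b(\zeta)-b_K(\zeta)|\le e^{-K/4}$. So $e^n/P$ differs from (12) by $O(e^{-cn})$.
- If $\ell>2$, both functions are $O(\ell^2e^{-n(\ell-1)})$.

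By (11), the set $\{\ell\le T\}$ has area $O(T^3)$. The difference of the two functions therefore has $L^1$ norm $O(e^{-cn})$, and each has $L^1$ norm $O(1)$.

At the origin, (12) is the total mass of (6), which is $1+O(e^{-cn})$ by Proposition 1. Hence $P(0,0)=e^n(1+O(e^{-cn}))$, and the $L^1$ estimate also holds with $P(0,0)/P$ in place of $e^n/P$. By Fourier inversion, $(\mathbf x_\infty,\mathbf r_\infty)$ has a density $\pi_n$ with
$$\|\pi_n-\tilde\psi p_n\|_\infty\le Cn^2e^{-cn}.$$

Fix a disc centered at $(0,1)$. By Proposition 1, the integral of $\tilde\psi p_n$ over this disc is $1+O(e^{-cn})$, and the integral of its absolute value outside is $O(e^{-cn})$. By the last display, the probability density $\pi_n$ also has mass $O(e^{-cn})$ outside the disc. Thus $\|\pi_n-\tilde\psi p_n\|_{L^1}\le Ce^{-cn}$, and Proposition 1 gives
$$d_{TV}\big(\Phi_n(\mathbf x_\infty,\mathbf r_\infty,\mathbf w),N\big)\le Ce^{-cn}.$$

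*Step 4: choice of $L$.* The variables $\Phi_n(\mathbf x_L,\mathbf r_L,\mathbf w)$ are Gaussian polynomials of degree at most four, and they converge in law to this nonconstant variable. By the Nourdin–Poly theorem, (i) holds for $(\mathbf x_L,\mathbf r_L)$ once $L=L(n)$ is large enough. Assertion (ii) holds because $P_L$ is even in $u$.

Finally, $\operatorname{Re}\zeta_j\ge1/2$ on a small fixed polydisc about $(u,y)=0$. There, (14) shows that $e^{-nh}P$ has a holomorphic logarithm bounded uniformly in $n$. The same is true of $e^{-nh}P_L$ for $L$ large enough, which proves (iii). ∎

## 5 Sharp lower bound for the distance to the normal law

We first prove a lower bound on every finite sum of chaoses, and then show that it is attained on the sum of the second and the fourth. The following lemma is a version of Latała's lower bound [6]. We include a short proof for sums of chaoses.

**Lemma 5.** *For $F=\sum_{q=1}^dI_q(f_q)$ and $p\ge2$,*
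$$\|F\|_{2p}\le C\|F\|_p,\qquad\|F\|_p\ge c\,p\,\lambda(F).$$

**Proof.** For $0\le s\le1$, let $T_s$ multiply the $q$th chaos by $s^q$. By Mehler's formula it is a contraction of $L^p$. Inverting a Vandermonde matrix expresses each chaos projection, on variables of degree at most $d$, as a fixed linear combination of $T_0,T_{1/d},\dots,T_1$. Hence $\|I_q(f_q)\|_p\le C\|F\|_p$. Since $\|I_q(f_q)\|_{2p}\le3^{q/2}\|I_q(f_q)\|_p$, the first inequality follows.

Write $W=(W'+W'')/\sqrt2$ with independent Wiener processes $W',W''$. For a symmetric kernel $f$ of order $1\le q\le d$, let $\Xi_j$ be the random kernel of order $j$ obtained by integrating $q-j$ variables of $f$ against $W''$. Then
$$I_q(f)=2^{-q/2}\sum_{j=0}^q\binom qjI_j^{W'}(\Xi_j).$$
The projection bound, applied conditionally on $W''$, gives $\|I_q(f)\|_p\ge c\|I_j^{W'}(\Xi_j)\|_p$.

For $j=1$ the last variable is conditionally Gaussian, and $\mathbf E\|\Xi_1\|^2\ge\|f\|^2$. Therefore
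$$\|I_q(f)\|_p\ge c\sqrt p\,\|f\|.\tag{15}$$
Now let $1\le j<q$, and let $a\in\mathcal H^{\otimes j}$ be a unit vector. Using (15) first conditionally on $W''$, and then for $W''$ itself, we get
$$\|I_q(f)\|_p\ge c\sqrt p\,\big\|\,\|\Xi_j\|\,\big\|_p\ge c\sqrt p\,\|I_{q-j}^{W''}(f\otimes_ja)\|_p\ge c\,p\,\|f\otimes_ja\|.$$
Taking $f=f_q$ proves the second inequality. ∎

**Theorem 6.** *Let $d\ge2$, and let $F=\sum_{q=1}^dI_q(f_q)$ have unit variance and $\lambda(F)>0$. Then*
$$d_{Kol}(F,N)\ge\exp\big(-C/\lambda(F)^2\big).$$
*In particular, every unit-variance $F=I_2(f)+I_4(g)$ satisfies*
$$d_{TV}(F,N)\ge d_{Kol}(F,N)\ge\exp(-C/R_F^2).$$

**Proof.** Write $\lambda=\lambda(F)\le1$. Lemma 5 and the Paley–Zygmund inequality for $|F|^p$ give constants $c_1,C_1$ such that, for all $p\ge2$,
$$\mathbf P(|F|\ge c_1p\lambda)\ge\mathbf P\big(|F|\ge\tfrac12\|F\|_p\big)\ge(1-2^{-p})^2\Big(\frac{\|F\|_p}{\|F\|_{2p}}\Big)^{2p}\ge e^{-C_1p}.$$
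Choose $p=\lambda^{-2}\max\{2,\,2(C_1+1)/c_1^2\}$. Then
$$\mathbf P(|N|\ge c_1p\lambda)\le e^{-c_1^2p^2\lambda^2/2}\le e^{-(C_1+1)p}.$$
Consequently $d_{Kol}(F,N)\ge\frac12e^{-C_1p}(1-e^{-p})\ge e^{-(C_1+1)p}$. The last assertion follows from (4). ∎

**Theorem 7.** *For every sufficiently large $n$ there is a unit-variance variable $F_n=I_2(f_n)+I_4(g_n)$, depending on finitely many Gaussian coordinates, such that*
$$\frac c{\sqrt n}\le R_{F_n}\le\frac C{\sqrt n},\qquad d_{TV}(F_n,N)\le e^{-cn}.$$
*Moreover, $\lambda(F_n)\le C/\sqrt n$ and, with $N_1,N_2$ independent standard normal variables,*
$$\|f_n\otimes_1f_n\|\sim\frac1{4\sqrt n},\qquad\sqrt n\,I_4(g_n)\xrightarrow{\ law\ }\tfrac12N_1N_2.\tag{16}$$

**Proof.** Realize the Gaussian variables of Proposition 4 as Wiener integrals of orthonormal functions, and put
$$X=\sqrt n\,\mathbf x,\qquad Z=\sqrt n\,(\mathbf r-1),\qquad Y=k(\mathbf r,\mathbf w)=1-\frac Z{2\sqrt n}-\frac{3\mathbf w^2}8.$$
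Thus $\Phi_n(\mathbf x,\mathbf r,\mathbf w)=XY$.

Up to terms of order three, $1-h=-y/2+u^2/2+y^2/8$. At $y=0$ we have $1-h=u^2/2+u^4/8+O(u^6)$. Proposition 4(iii) and Cauchy's estimates for $E_n$ therefore show that $(X,Z)\to(N_1,N_2)$ in law, with convergence of first and second moments, and that
$$\kappa_4(X)=\frac3n+O(n^{-2}).$$

By Proposition 4(ii), $\mathbf EX=\mathbf E[XY]=0$. Write $X=I_2(\varphi)$ and $Y=\mathbf EY+I_2(\chi)$. Then
$$\mathbf EY\to1,\qquad\|\chi\|=O(n^{-1/2}),\qquad\|\varphi\|_{S_4}^4=\frac{\kappa_4(X)}{48}\sim\frac1{16n}.$$
The product formula gives $XY=I_2(f)+I_4(g)$ with
$$f=(\mathbf EY)\varphi+4\,\varphi\,\widetilde\otimes_1\chi,\qquad g=\varphi\,\widetilde\otimes\,\chi.$$
As an operator, $\varphi\,\widetilde\otimes_1\chi=(\varphi\chi+\chi\varphi)/2$. Its Hilbert–Schmidt norm, and hence its $S_4$ norm, is at most $\|\varphi\|_{S_4}\|\chi\|$. It follows that $\|f\|_{S_4}\sim\|\varphi\|_{S_4}$ and that
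$$\sqrt n\,I_4(g)=\sqrt n\,X(Y-\mathbf EY)-4\sqrt n\,I_2(\varphi\,\widetilde\otimes_1\chi)=-\tfrac12XZ+o_{\mathbf P}(1).$$
This proves (16) for $f$ and $g$.

It remains to normalize. Let $\sigma_n^2=\mathbf E(XY)^2$. Hypercontractivity gives $\mathbf E(XY)^4\le C$. By the Cauchy–Schwarz inequality and Proposition 4(i),
$$|\sigma_n^2-1|\le\big(2d_{TV}(XY,N)\big)^{1/2}\big(\mathbf E(XY)^4+3\big)^{1/2}\le Ce^{-cn}.$$
Set $F_n=XY/\sigma_n$. Then (16) holds, and for large $n$, after decreasing $c$,
$$d_{TV}(F_n,N)\le d_{TV}(XY,N)+d_{TV}(N,\sigma_nN)\le e^{-cn}.$$
Theorem 6 now forces $\lambda(F_n)\le C/\sqrt n$. Both bounds on $R_{F_n}$ follow from (4) and (16). ∎

Theorem 6 is the first inequality in (2). Theorem 7, with $n$ the integer part of a small multiple of $t^{-2}$, is the second.

## 6 Applications: stability of the components and attainable speeds

### 6.1 Stability of the chaos components

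**Corollary 8.** *Let $F=\sum_{q=1}^dI_q(f_q)$ have unit variance, and suppose $d_{Kol}(F,N)\le\varepsilon$ with $0<\varepsilon<1$. Write $\sigma_q^2=\mathbf EI_q(f_q)^2$. Then, for every $q$,*
$$d_W\big(I_q(f_q),\sigma_qN\big)\le\frac C{\sqrt{\log(1/\varepsilon)}},\qquad\kappa_4\big(I_q(f_q)\big)\le\frac C{\log(1/\varepsilon)}.$$
*For $d\ge4$ both orders are optimal, even under a total variation hypothesis. More precisely, for every small $\varepsilon$ there is a unit-variance $F=I_2(f)+I_4(g)$ with $d_{TV}(F,N)\le\varepsilon$ and*
$$\inf_{\mu\in\mathbb R,\ \sigma\ge0}d_W\big(I_4(g),\mu+\sigma N\big)\ge\frac c{\sqrt{\log(1/\varepsilon)}},\qquad\kappa_4\big(I_2(f)\big)\ge\frac c{\log(1/\varepsilon)}.$$

**Proof.** The upper bounds are trivial if $q=1$ or $\sigma_q=0$. Otherwise, Theorem 6 gives $\lambda(F)^2\le C/\log(1/\varepsilon)$, and we insert $\|f_q\otimes_jf_q\|\le\lambda(F)\sigma_q$ in (5).

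For the lower bounds, take $F_n$ from Theorem 7 with $n=\lceil c^{-1}\log(1/\varepsilon)\rceil$. By (16), $\kappa_4(I_2(f_n))\sim3/n$. The normal laws, including the degenerate ones, form a weakly closed set which does not contain the law of $N_1N_2/2$. By (16) again, the Wasserstein distance from $\sqrt n\,I_4(g_n)$ to this set is bounded below for large $n$. Dividing by $\sqrt n$ finishes the proof. ∎

### 6.2 The speeds compatible with a Berry–Esseen bound

When $R_F\asymp n^{-1/2}$, inequality (1) and Theorem 6 place $d_{TV}(F,N)$ between $e^{-Cn}$ and $Cn^{-1/2}$. Up to the constants, the whole interval occurs.

**Corollary 9.** *For all large $n$ and every $\varepsilon\in[e^{-cn},\,cn^{-1/2}]$, there is a unit-variance $F=I_2(f)+I_4(g)$ with $cn^{-1/2}\le R_F\le Cn^{-1/2}$ and $d_{TV}(F,N)=\varepsilon$.*

**Proof.** Let $G_n=(2n)^{-1/2}\sum_{i=1}^n(Z_i^2-1)$, where the $Z_i$ are standard Gaussian coordinates independent of those used by $F_n$. Since $\kappa_3(G_n)=\sqrt{8/n}$, the result of [9] gives $d_{TV}(G_n,N)\ge cn^{-1/2}$.

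For $0\le s\le\pi/2$, put $F^s=(\cos s)F_n+(\sin s)G_n$. This variable has unit variance, and $\lambda(F^s)\le\lambda(F_n)+(2n)^{-1/2}\le Cn^{-1/2}$. Its second-order kernel $f^s$ satisfies
$$\|f^s\otimes_1f^s\|^2=\cos^4\!s\ \|f_n\otimes_1f_n\|^2+\frac{\sin^4s}{4n}\ge\frac cn.$$
By (4), $R_{F^s}\asymp n^{-1/2}$ uniformly in $s$. By the Nourdin–Poly theorem, $s\mapsto d_{TV}(F^s,N)$ is continuous. It is at most $e^{-cn}$ at $s=0$ and at least $cn^{-1/2}$ at $s=\pi/2$, so it takes the value $\varepsilon$. ∎
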